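# DIMENSION-DEPENDENT GROWTH THRESHOLDS FOR GENERIC WEAK NORMALITY AND MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad, Reich and Zaslavski showed that, in the strong topology, a generic uniformly bounded sequence of mappings with a uniformly continuous convex Lyapunov function is normal. We determine what survives when the ranges of the mappings grow at a prescribed rate. The functions considered are convex, uniformly continuous and bounded from below, and have a bounded minimizing sequence. If the range of the $n$th mapping has radius $O(n(\log n)^\alpha)$, then weak normality is generic for all such functions on closed convex subsets of $\mathbb R^d$, $d\ge2$, if and only if $\alpha\le 2/d$. Convergence of the values to the infimum is generic for all of them if and only if $\alpha\le 1+2/d$. In every infinite-dimensional Banach space the conditions are $\alpha<0$ and $\alpha\le1$. These are special cases of criteria valid for all nondecreasing growth rates. The dimension enters through a sharp summability theorem for the slopes of a convex function at infinity.

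*2020 Mathematics Subject Classification.* 46N10, 47J25, 52A41, 54E52, 90C25.

*Key words and phrases.* Baire category, convex function, Lyapunov function, normal sequence, slope, weakly normal sequence.

## 1. Introduction and background

Let $(X,\|\cdot\|)$ be a real Banach space. We call $(K,f)$ an *admissible pair* in $X$ if $K\subset X$ is nonempty, closed and convex, and $f:K\to\mathbb R$ is convex, uniformly continuous, bounded from below and has a bounded minimizing sequence.

Following [4], we write $\mathfrak A$ for the collection of mappings $A:K\to K$ satisfying
$$\|A\|:=\sup_{x\in K}\|Ax\|<\infty\qquad\text{and}\qquad f(Ax)\le f(x)\quad(x\in K).$$
It carries the complete metric $\rho(A,B)=\sup_{x\in K}\|Ax-Bx\|$, and its continuous members form a closed subset $\mathfrak A_c$. Assuming a bounded minimizing sequence costs nothing, because any $A\in\mathfrak A$ turns a minimizing sequence into a bounded one.

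Let $\mathfrak M$ and $\mathfrak M_c$ consist of the sequences $\{A_n\}_{n=1}^\infty$ in $\mathfrak A$ and $\mathfrak A_c$, respectively. We use the *strong topology*, given by the complete metric $\min\{1,\sup_n\rho(A_n,B_n)\}$. A property is *generic* in a complete metric space if it holds on a countable intersection of open dense subsets.

**Definition 1.1.** A sequence $\{A_n\}\in\mathfrak M$ is called

* *normal* [9] if for each $\varepsilon>0$ there is $\delta>0$ such that $f(A_nx)<f(x)-\delta$ whenever $n\ge1$ and $f(x)\ge\inf f+\varepsilon$;
* *weakly normal* [4] if for each $\varepsilon>0$ there are numbers $\delta_n>0$ with $\limsup_n n\delta_n=\infty$ such that $f(A_ix)<f(x)-\delta_n$ whenever $i\le n$ and $f(x)\ge\inf f+\varepsilon$;
* *minimizing* if $f(A_n\cdots A_1x)\to\inf f$ for each $x\in K$.

Each of these properties implies the next.

For bounded $K$, Gabour, Reich and Zaslavski [9] proved that normality is generic; see also [10]. For unbounded $K$, Barshad, Reich and Zaslavski proved two results on sequences. Normality is generic in the strong topology among the sequences with $\sup_n\|A_n\|<\infty$ [4, Theorem 4.3]. Weak normality is generic in all of $\mathfrak M$ if the strong topology is replaced by the product topology [4, Theorem 4.1]. Neither result covers unbounded sequences in the strong topology. This suggests the following question, which does not seem to have been considered.

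*How fast may $\|A_n\|$ grow before the three properties cease to be generic?*

**Definition 1.2.** A *growth sequence* is a nondecreasing sequence $r=\{r_n\}_{n=1}^\infty$ in $[1,\infty)$. We set
$$\mathfrak M(r)=\Big\{\{A_n\}\in\mathfrak M:\ \sup_n\|A_n\|/r_n<\infty\Big\},\qquad \mathfrak M_c(r)=\mathfrak M(r)\cap\mathfrak M_c.$$

The sets $\mathfrak M(r)$ are open and closed in $\mathfrak M$, and they cover it. For bounded $r$ we recover the space $\mathfrak M_b$ of [4].

The answer depends on how flat $f$ is at distant points that are not nearly optimal. The *slope* $|\nabla f|(x)$ is the least $\sigma\in[0,\infty]$ such that $f(x)-f(y)\le\sigma\|x-y\|$ for all $y\in K\setminus\{x\}$. It equals $\operatorname{dist}(0,\partial f(x))$ when $f$ is extended by $+\infty$ outside $K$. With the convention $\inf\emptyset=\infty$, define for $\varepsilon,R>0$
$$s_\varepsilon(R)=\min\Big\{1,\ \inf\big\{|\nabla f|(x):\ x\in K,\ \|x\|\le R,\ f(x)\ge\inf f+\varepsilon\big\}\Big\}.$$
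This is a nonincreasing function of $R$. Comparison with a point $x_*\in K$ for which $f(x_*)\le\inf f+\varepsilon/2$ gives
$$s_\varepsilon(R)\ge\min\Big\{1,\frac{\varepsilon}{2(R+\|x_*\|)}\Big\}>0.\tag{1.1}$$

The condition that $\inf_R s_\varepsilon(R)>0$ for all $\varepsilon>0$ means that $|\nabla f|(x_n)\to0$ forces $f(x_n)\to\inf f$. Such functions are called *asymptotically well behaved*. They were introduced by Auslender and Crouzeix [3]; see also [2]. The following example is a Lipschitz version of the familiar badly behaved function $x_1^2/x_2$.

**Example 1.3.** On the Euclidean plane, let $f(x)=\max_{0\le u\le1}(2ux_1-u^2x_2)$. Then $\inf f=f(0)=0$. At the point $(j,j^2)$, $j\ge1$, the maximum equals $1$ and is attained at $u=1/j$. Hence $s_1(2j^2)\le\sqrt5/j$.

To answer our question we need to know exactly how fast $s_\varepsilon(R)$ can decay. In infinite dimensions the order $1/R$ in (1.1) is attained. In dimension $2\le d<\infty$ we show that
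$$\sum_{k=0}^\infty\big(2^ks_\varepsilon(2^k)\big)^{-d/2}<\infty,$$
and that this is best possible. A different contrast between finite and infinite dimensions, concerning the energy decay of convex gradient flows, was found by Siegel and Wojtowytsch [11].

Section 2 contains the main theorems and Section 3 the lemmas on individual mappings. In Section 4 we construct residual sets of sequences having the three properties, and open sets of sequences lacking them. Section 5 treats the decay of slopes. The main theorems are deduced in Section 6.

## 2. Statements of the main results

For $d=\infty$ we interpret $\ell^{d/2}$ as $\ell^\infty$ and $\ell^{d/(d+2)}$ as $\ell^1$.

**Theorem 2.1.** *Let $X$ have dimension $d$, where $2\le d\le\infty$. Let $r$ be an unbounded growth sequence, and put*
$$a_k=2^{-k}\,\#\{n:\ r_n\le2^k\},\qquad k=0,1,\dots.$$

(a) *There is an admissible pair in $X$ for which normality is not generic in $\mathfrak M(r)$.*

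(b) *Weak normality is generic in $\mathfrak M(r)$ for every admissible pair in $X$ if and only if $\{a_k\}\notin\ell^{d/2}$.*

(c) *The minimizing property is generic in $\mathfrak M(r)$ for every admissible pair in $X$ if and only if $\{a_k\}\notin\ell^{d/(d+2)}$.*

*In each negative case there is a counterexample in which $K=X$, the function $f$ is nonnegative, sublinear and Lipschitz, and the property fails on a nonempty open set. All of this also holds for $\mathfrak M_c(r)$.*

If $r_n=n(\log n)^\alpha$ for large $n$, then $a_k$ is comparable to $k^{-\alpha}$ for large $k$. The exact ranges of $\alpha$ for which the properties are generic for all admissible pairs are therefore as follows.

| Dimension | Weakly normal | Minimizing |
|---|---|---|
| $2\le d<\infty$ | $\alpha\le 2/d$ | $\alpha\le1+2/d$ |
| $d=\infty$ | $\alpha<0$ | $\alpha\le1$ |

Theorem 2.1 follows from the next two theorems. The first answers the question for each individual function.

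**Theorem 2.2.** *Let $(K,f)$ be an admissible pair and $r$ a growth sequence. In each of the spaces $\mathfrak M(r)$ and $\mathfrak M_c(r)$, normality, weak normality and the minimizing property are generic if and only if, respectively,*
$$\inf_n s_\varepsilon(Cr_n)>0\quad\text{for all }\varepsilon>0,\ C\ge1,\tag{C1}$$
$$\sup_n n\,s_\varepsilon(Cr_n)=\infty\quad\text{for all }\varepsilon>0,\ C\ge1,\tag{C2}$$
$$\sum_n s_\varepsilon(Cr_n)=\infty\quad\text{for all }\varepsilon>0,\ C\ge1.\tag{C3}$$
*If a condition fails, then the corresponding property fails on a nonempty open set. If* (C3) *holds, then a generic sequence $\{A_n\}$ has the following stronger property:*

(P) *For each $\varepsilon>0$ there are $N\ge1$ and $\delta>0$ such that $f(B_N\cdots B_1x)<\inf f+\varepsilon$ for all $x\in K$ and all $B_1,\dots,B_N\in\mathfrak A$ with $\max_{n\le N}\rho(A_n,B_n)<\delta$.*

In Example 1.3, for instance, weak normality is not generic for $r_n=n^2$, and the minimizing property is not generic for $r_n=n^4$.

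**Theorem 2.3.** *Let $X$ have dimension $d$, where $2\le d\le\infty$.*

(a) *If $f$ is continuous, convex and bounded from below on a nonempty closed convex set $K\subset X$, then*
$$\Big\{\frac1{2^ks_\varepsilon(2^k)}\Big\}_{k=0}^\infty\in\ell^{d/2}\quad\text{for each }\varepsilon>0.$$

(b) *For each nonnegative sequence $\{\eta_k\}_{k=0}^\infty\in\ell^{d/2}$ there are a nonnegative, sublinear and Lipschitz function $f$ on $X$ and a number $c>0$ such that*
$$\frac1{2^ks_1(2^k)}\ge c\,\eta_k,\qquad k=0,1,\dots.$$

Finally, we settle the case in which no growth restriction is imposed.

**Corollary 2.4.** *For an admissible pair $(K,f)$, the following are equivalent:*

(i) *$f$ is asymptotically well behaved;*

(ii) *normality is generic in $\mathfrak M$ with the strong topology;*

(iii) *the minimizing sequences are dense in $\mathfrak M$ with the strong topology.*

*The same is true for $\mathfrak M_c$. If $\dim X=1$, these conditions always hold.*

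## 3. Auxiliary results

In Sections 3 and 4 we fix an admissible pair, normalized so that $\inf f=0$. All partitions of unity are continuous and locally finite.

**Lemma 3.1.** *There is $R_*>0$ with the following property. For each $y\in K$ and $t>f(y)$ there is $A\in\mathfrak A_c$ such that $\|A\|\le\max\{R_*,\|y\|\}$ and $Ax=y$ whenever $f(x)\ge t$.*

*Proof.* We first find some $A_*\in\mathfrak A_c$. If $f$ has a minimizer, take the corresponding constant mapping. Otherwise, let $\{z_j\}$ be a bounded minimizing sequence. The relatively open sets $\{x\in K:f(x)>f(z_j)\}$ cover $K$. With a subordinate partition of unity $\{\psi_j\}$, put $A_*x=\sum_j\psi_j(x)z_j$. Convexity gives $A_*\in\mathfrak A_c$. Let $R_*=\|A_*\|+1$.

Now choose a continuous $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,f(y)]$ and equals $1$ on $[t,\infty)$. The mapping
$$Ax=\psi(f(x))\,y+\big(1-\psi(f(x))\big)A_*x$$
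has the required properties, because $\psi(f(x))>0$ implies $f(y)<f(x)$. □

For $A\in\mathfrak A$ and $\varepsilon>0$, define the guaranteed decrease
$$\Delta_\varepsilon(A)=\min\big\{1,\ \inf\{f(x)-f(Ax):\ x\in K,\ f(x)\ge\varepsilon\}\big\}.$$
It is nonnegative and nondecreasing in $\varepsilon$. It is also uniformly continuous in $A$, since
$$|\Delta_\varepsilon(A)-\Delta_\varepsilon(B)|\le\sup_{x\in K}|f(Ax)-f(Bx)|.$$

**Lemma 3.2.** *Let $\{A_n\}\in\mathfrak M$.*

(a) *It is normal if and only if $\inf_n\Delta_\varepsilon(A_n)>0$ for all $\varepsilon>0$.*

(b) *It is weakly normal if and only if $\sup_n n\min_{i\le n}\Delta_\varepsilon(A_i)=\infty$ for all $\varepsilon>0$.*

(c) *If $\sum_n\Delta_\varepsilon(A_n)=\infty$ for all $\varepsilon>0$, then it has property* (P), *and hence is minimizing.*

*Proof.* Part (a) restates the definition. In (b), weak normality gives $\min_{i\le n}\Delta_\varepsilon(A_i)\ge\min\{1,\delta_n\}$, so the supremum is infinite. Conversely, if the supremum is infinite, then every $\Delta_\varepsilon(A_i)$ is positive, and we may take $\delta_n=\frac12\min_{i\le n}\Delta_\varepsilon(A_i)$.

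For (c), let $b=\sup\{f(z):z\in K,\ \|z\|\le\|A_1\|+1\}$. This is finite because $f$ is uniformly continuous and $K$ is convex. Choose $N$ and $\delta\in(0,1)$ so that $\sum_{n=2}^N\Delta_\varepsilon(B_n)>b$ whenever $\max_{n\le N}\rho(A_n,B_n)<\delta$. Suppose that $f(B_N\cdots B_1x)\ge\varepsilon$ for such mappings. Then all earlier values along this trajectory are at least $\varepsilon$, and so
$$f(B_N\cdots B_1x)\le f(B_1x)-\sum_{n=2}^N\Delta_\varepsilon(B_n)<0,$$
which is impossible. This proves (P). The minimizing property follows because values do not increase along trajectories. □

The density arguments of [4, 9] average a mapping with a normal one. We also average, but with a mapping that differs from the given one by a descent step of bounded length. To find this step we use Ekeland's variational principle [8] in the following form. If $g$ is continuous and bounded from below on a closed set $Z\subset X$, $y\in Z$, $\sigma>0$ and $g(y)\le\inf_Zg+\sigma$, then there is $z\in Z$ with $\|z-y\|\le1/2$ that minimizes $g+2\sigma\|\cdot-z\|$ on $Z$.

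**Lemma 3.3.** *Let $A\in\mathfrak A$ and $\varepsilon,\gamma\in(0,1]$. There is $B\in\mathfrak A$, continuous if $A$ is continuous, such that*
$$\rho(A,B)\le2\gamma\qquad\text{and}\qquad\Delta_{3\varepsilon}(B)\ge\frac{\gamma\varepsilon}3\,s_\varepsilon(\|A\|+1).$$

*Proof.* Put $R=\|A\|$, $\sigma=\varepsilon s_\varepsilon(R+1)/3$ and $Y=\{y\in K:\|y\|\le R\}$. We claim that for each $y\in Y$ with $f(y)\ge2\varepsilon$ there is $z_y\in K$ such that
$$\|z_y-y\|\le1,\qquad f(z_y)<f(y)-\sigma.$$
If not, apply Ekeland's principle to $f$ on $Z=\{w\in K:\|w-y\|\le1\}$. The resulting point $z$ is a local minimizer on $K$ of the convex function $f+2\sigma\|\cdot-z\|$, and hence a global one. Thus $|\nabla f|(z)\le2\sigma<s_\varepsilon(R+1)$. But $\|z\|\le R+1$ and $f(z)\ge f(y)-\sigma\ge\varepsilon$. This contradicts the definition of $s_\varepsilon$ and proves the claim.

The set $V_*=\{w\in Y:f(w)<2\varepsilon\}$ and the sets
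$$V_y=\{w\in Y:\ \|z_y-w\|<2,\ f(z_y)<f(w)-\sigma\}$$
form an open cover of $Y$. Take a subordinate partition of unity $\psi_*,\{\psi_y\}$ and define a continuous mapping $T:Y\to K$ by
$$Tw=\psi_*(w)w+\sum_y\psi_y(w)z_y.$$
Then $\|Tw-w\|\le2$ and $f(Tw)\le f(w)$ for all $w\in Y$. Moreover, $f(Tw)\le f(w)-\sigma$ if $f(w)\ge2\varepsilon$.

Let $B=(1-\gamma)A+\gamma TA$. Then $B\in\mathfrak A$ and $\rho(A,B)\le2\gamma$. Suppose that $f(x)\ge3\varepsilon$. If $f(Ax)\ge2\varepsilon$, then $f(TAx)\le f(Ax)-\sigma\le f(x)-\sigma$. If $f(Ax)<2\varepsilon$, then $f(TAx)<2\varepsilon\le f(x)-\sigma$. In both cases convexity yields $f(Bx)\le f(x)-\gamma\sigma$. □

The next lemma transfers flatness from a point to any prescribed lower level above the infimum.

**Lemma 3.4.** *Let $x,x_*\in K$ and $0<\sigma<\infty$. Suppose that $|\nabla f|(x)\le\sigma$ and $f(x_*)<t\le f(x)$. Then there is $y\in K$ such that $\|y\|\le2\|x\|+\|x_*\|$, $f(y)<t$ and*
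$$f(z)\ge t-\sigma(1+\|z-y\|)\qquad(z\in K).$$

*Proof.* The function $\phi(\tau)=\inf\{f(z):z\in K,\ \|z-x\|\le\tau\}$ is convex and nonincreasing on $[0,\infty)$. Convexity and the bound on the slope give
$$0\ge\phi(\tau+h)-\phi(\tau)\ge\phi(h)-\phi(0)\ge-\sigma h\qquad(\tau,h\ge0).$$
In particular, $\phi$ is continuous. Since $\phi(0)\ge t>\phi(\|x-x_*\|)$, there is $\tau\le\|x-x_*\|$ with $t-\sigma\le\phi(\tau)<t$. Choose $y\in K$ with $\|y-x\|\le\tau$ and $f(y)<t$. The bound on $\|y\|$ follows, and for each $z\in K$,
$$f(z)\ge\phi(\tau+\|z-y\|)\ge t-\sigma-\sigma\|z-y\|.\qquad\square$$

## 4. Residual sets and open exceptional sets of sequences of mappings

**Theorem 4.1.** *Under* (C1), (C2) *or* (C3), *a generic element of $\mathfrak M(r)$, and of $\mathfrak M_c(r)$, is normal, is weakly normal or has property* (P), *respectively.*

*Proof.* For $\varepsilon\in(0,1]$ and a positive integer $j$, consider
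$$\mathcal N_\varepsilon=\Big\{\{A_n\}\in\mathfrak M:\ \inf_n\Delta_{3\varepsilon}(A_n)>0\Big\},$$
$$\mathcal W_{\varepsilon,j}=\Big\{\{A_n\}\in\mathfrak M:\ \sup_n n\min_{i\le n}\Delta_{3\varepsilon}(A_i)>j\Big\},$$
$$\mathcal S_{\varepsilon,j}=\Big\{\{A_n\}\in\mathfrak M:\ \sum_n\Delta_{3\varepsilon}(A_n)>j\Big\}.$$
These sets are open because $\Delta_{3\varepsilon}$ is uniformly continuous.

Let $\{A_n\}\in\mathfrak M(r)$ and $\gamma\in(0,1]$. Choose $C\ge1$ with $\|A_n\|+1\le Cr_n$ for all $n$. Lemma 3.3 gives $\{B_n\}\in\mathfrak M(r)$ such that
$$\sup_n\rho(A_n,B_n)\le2\gamma,\qquad\Delta_{3\varepsilon}(B_n)\ge\frac{\gamma\varepsilon}3s_\varepsilon(Cr_n).$$
This sequence belongs to $\mathfrak M_c(r)$ if $\{A_n\}$ does. The lower bound is nonincreasing in $n$. Hence $\{B_n\}$ belongs to $\mathcal N_\varepsilon$ under (C1), to each $\mathcal W_{\varepsilon,j}$ under (C2), and to each $\mathcal S_{\varepsilon,j}$ under (C3).

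Thus the relevant sets meet $\mathfrak M(r)$ and $\mathfrak M_c(r)$ in open dense subsets. Intersect them over all $j$ and over $\varepsilon=1,\frac12,\frac13,\dots$, and apply Lemma 3.2. □

**Theorem 4.2.** *Suppose that* (C1), (C2) *or* (C3) *fails, and let $D>0$. Then there is $\{A_n\}\in\mathfrak M_c(r)$ such that no $\{B_n\}\in\mathfrak M$ with $\sup_n\rho(A_n,B_n)\le D$ is normal, weakly normal or minimizing, respectively.*

*Proof.* Fix $\varepsilon$ and $C$ for which the condition fails, and put $\sigma_n=2s_\varepsilon(Cr_n)$. In all three cases this positive nonincreasing sequence tends to zero. Hence there is $n_0$ such that for each $n\ge n_0$ we can choose $x_n\in K$ with
$$\|x_n\|\le Cr_n,\qquad f(x_n)\ge\varepsilon,\qquad|\nabla f|(x_n)\le\sigma_n.$$
Choose $x_*\in K$ with $f(x_*)<\varepsilon/2$, and a point $w\in[x_*,x_{n_0}]$ with $f(w)=\varepsilon$.

Let an integer $l\ge n_0$ and numbers $t_n\in[\varepsilon/2,\varepsilon]$ be given, and write $\bar\sigma_n=\sigma_{\max\{n,l\}}\le\sigma_n$. Apply Lemma 3.4 with $x=x_{\max\{n,l\}}$, $\sigma=\bar\sigma_n$ and $t=t_n$, and apply Lemma 3.1 to the resulting point and the same $t$. We obtain $A_n\in\mathfrak A_c$ with
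$$\|A_n\|\le\max\{R_*,\ 2Cr_{\max\{n,l\}}+\|x_*\|\}.$$
Thus $\{A_n\}\in\mathfrak M_c(r)$. Moreover, if $\rho(A_n,B_n)\le D$, then
$$f(x)\ge t_n\quad\Longrightarrow\quad f(B_nx)\ge t_n-(1+D)\bar\sigma_n.\tag{4.1}$$

If (C1) or (C2) fails, take $l=n_0$ and $t_n=\varepsilon$ for all $n$. With $x=w$, (4.1) gives $\Delta_\varepsilon(B_n)\le(1+D)\sigma_n$. The conclusion follows from Lemma 3.2(a) or (b).

If (C3) fails, then $\sum_n\sigma_n<\infty$. By dominated convergence, we can choose $l$ so large that $(1+D)\sum_n\bar\sigma_n\le\varepsilon/2$. Take
$$t_n=\varepsilon-(1+D)\sum_{i<n}\bar\sigma_i.$$
By (4.1) and induction, $f(B_n\cdots B_1w)\ge t_{n+1}\ge\varepsilon/2$ for all $n$. So $\{B_n\}$ is not minimizing. □

## 5. The decay of slopes of convex functions

We denote the Euclidean norm by $|\cdot|$ and the closed unit ball of $\mathbb R^m$ by $\mathbb B$. For $t\in[0,1]$ and a unit vector $e$, let $\kappa(t)$ be the volume of the cap $\{v\in\mathbb B:\langle e,v\rangle>1-t\}$. It is a constant multiple of $\int_0^t(2\tau-\tau^2)^{(m-1)/2}d\tau$. Hence there are $c_1,c_2>0$, depending only on $m\ge1$, such that
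$$c_1t^{(m+1)/2}\le\kappa(t)\le c_2t^{(m+1)/2}.\tag{5.1}$$
We also use the fact that, for nonnegative sequences and $0<q\le\infty$,
$$\{b_k\}\in\ell^q\quad\Longrightarrow\quad\Big\{\sum_{i=0}^k2^{i-k}b_i\Big\}\in\ell^q.\tag{5.2}$$
This follows from Minkowski's inequality if $q\ge1$, and from the subadditivity of $t\mapsto t^q$ if $q<1$.

The next lemma concerns sequences of the kind used to define convexified packing numbers [1]. Passing to an outer parallel body, as in part (a), is a classical device in polytopal approximation; compare [6, 7]. Nested convex sets with prescribed distances were used in [5] to construct a convex function whose slopes behave badly near its minimizers.

**Lemma 5.1.** *Let $m\ge1$.*

(a) *If $\{v_k\}_{k=0}^\infty\subset\mathbb R^m$ is bounded, then the numbers $\eta_k=\operatorname{dist}(v_k,\operatorname{conv}\{v_j:j>k\})$ form a sequence in $\ell^{(m+1)/2}$.*

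(b) *For each positive sequence $\{\eta_k\}_{k=0}^\infty\in\ell^{(m+1)/2}$ there are $\lambda>0$, points $v_k\in\mathbb B$ and unit vectors $e_k$ such that*
$$\langle e_k,v_k-v_j\rangle\ge\lambda\eta_k\qquad(j>k).$$

*Proof.* (a) Let $Q_k$ be the closed convex hull of $\{v_j:j\ge k\}$. If $\eta_k>0$, there is a unit vector $e$ with $\langle e,v-v_k\rangle\le-\eta_k$ for all $v\in Q_{k+1}$. Therefore
$$\{v\in v_k+\mathbb B:\ \langle e,v-v_k\rangle>1-\eta_k\}\subset(Q_k+\mathbb B)\setminus(Q_{k+1}+\mathbb B).$$
The sets on the right are disjoint subsets of the bounded set $Q_0+\mathbb B$. Hence $\sum_k\kappa(\min\{1,\eta_k\})<\infty$, and (5.1) gives the assertion.

(b) By (5.1), we can choose $\lambda>0$ such that $\lambda\eta_k\le1$ for all $k$ and $\sum_k\kappa(\lambda\eta_k)<\operatorname{vol}\mathbb B$. We construct compact convex sets $\mathbb B=P_0\supset P_1\supset\cdots$ satisfying
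$$\operatorname{vol}P_k\ge\operatorname{vol}\mathbb B-\sum_{i<k}\kappa(\lambda\eta_i)>0.\tag{5.3}$$
Given $P_k$, let $v_k$ be a point of maximal norm in it. By (5.3), $v_k\ne0$. Put $e_k=v_k/|v_k|$ and
$$P_{k+1}=\{v\in P_k:\ \langle e_k,v_k-v\rangle\ge\lambda\eta_k\}.$$
If $v\in P_k\setminus P_{k+1}$, then $v'=v+e_k-v_k$ satisfies
$$|v'|\le|v_k|+(1-|v_k|)=1\qquad\text{and}\qquad\langle e_k,v'\rangle>1-\lambda\eta_k.$$
So the removed set has volume at most $\kappa(\lambda\eta_k)$, and (5.3) persists. Since $v_j\in P_{k+1}$ for $j>k$, the assertion follows. □

We now apply part (a) in dimension $d-1$ to the directions of distant points. This is the origin of the exponent $d/2$.

**Lemma 5.2.** *Let $2\le d<\infty$, let $S\subset\mathbb R^d$ be a convex set containing $0$, and put*
$$h(R)=\sup\{\operatorname{dist}(x,S):\ x\in2S,\ |x|\le R\}.$$
*Then $\{2^{-k}h(2^k)\}\in\ell^{d/2}$.*

*Proof.* Let $|\cdot|_\infty$ be the maximum norm; distances remain Euclidean. Set
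$$G_0=\{x\in2S:|x|_\infty\le1\},\qquad G_k=\{x\in2S:2^{k-1}<|x|_\infty\le2^k\}\quad(k\ge1).$$
Let $g_k=\sup_{x\in G_k}\operatorname{dist}(x,S)$, with $g_k=0$ if $G_k$ is empty. These numbers are finite, and $h(2^k)\le\sum_{i\le k}g_i$. By (5.2), it suffices to show that $\{2^{-k}g_k\}\in\ell^{d/2}$.

Let $J=\{k\ge1:g_k>0\}$. For $k\in J$ choose $x_k\in G_k$ with $\operatorname{dist}(x_k,S)\ge g_k/2$, and write $x_k=t_ku_k$, where $t_k=|x_k|_\infty$. If $j\in J$ and $j\ge k+2$, then $t_k/t_j<1/2$. Since $0\in S$ and $x_j/2\in S$, it follows that $t_ku_j\in S$. Consequently,
$$|u_k-v|=\frac{|x_k-t_kv|}{t_k}\ge2^{-k-1}g_k\quad\text{for all }v\in\operatorname{conv}\{u_j:j\in J,\ j\ge k+2\}.\tag{5.4}$$

Assign to each $k\in J$ a facet of the cube $[-1,1]^d$ that contains $u_k$. Divide $J$ into at most $4d$ classes according to this facet and the parity of $k$. Within a class, the points $u_k$ lie in a bounded part of an affine space of dimension $d-1$, and distinct indices differ by at least $2$. By (5.4) and Lemma 5.1(a), the series $\sum(2^{-k}g_k)^{d/2}$ converges over each infinite class. Hence it converges over $J$. □

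**Proposition 5.3.** *Assertion* (a) *of Theorem 2.3 holds.*

*Proof.* For $d=\infty$ this is (1.1). Let $d<\infty$. Suppose that a translation and a change of norm turn $s_\varepsilon$ into $\tilde s_\varepsilon$. Then there are $c>0$ and an integer $j\ge0$ such that $s_\varepsilon(R)\ge c\,\tilde s_\varepsilon(2^jR)$ for all $R\ge1$. We may therefore assume that $X$ is the Euclidean space $\mathbb R^d$, that $\inf f=0$, and that $0\in K$ with $f(0)\le\varepsilon/3$.

Let $S=\{x\in K:f(x)\le2\varepsilon/3\}$. This is a closed convex set containing $0$. Define $h$ as in Lemma 5.2. Suppose that $x\in K$, $|x|\le R$ and $f(x)\ge\varepsilon$, and let $z$ be the point of $S$ nearest to $x$. The nearest point projection is nonexpansive and fixes $0$, so $|z|\le R$.

Choose $y\in[z,x]$ with $f(y)=\varepsilon$. Then $|y|\le R$, and $y\in2S$ because $f(y/2)\le2\varepsilon/3$. Since $z$ is also the point of $S$ nearest to $y$, we have $0<|y-z|\le h(R)$. By convexity,
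$$|\nabla f|(x)\ge\frac{f(x)-f(z)}{|x-z|}\ge\frac{f(y)-f(z)}{|y-z|}\ge\frac{\varepsilon}{3h(R)}.$$
Thus $1/s_\varepsilon(R)\le1+3h(R)/\varepsilon$, and Lemma 5.2 completes the proof. □

**Proposition 5.4.** *Assertion* (b) *of Theorem 2.3 holds.*

*Proof.* By (5.2), we may replace $\eta_k$ with the larger number $2^{-k}+\sum_{i\le k}2^{i-k}\eta_i$. So we may assume that the sequence $h_k:=2^k\eta_k$ is positive and nondecreasing.

We first find $u_k\in X$, $\varphi_k\in X^*$ and $L>0$ such that
$$\|u_k\|\le1,\qquad\|\varphi_k\|\le L,\qquad\varphi_k(u_k)=\eta_k,\qquad\varphi_k(u_j)\le0\quad(j>k).\tag{5.5}$$

If $d=\infty$, choose successively a unit vector $u_k\in\bigcap_{i<k}\ker\varphi_i$ and, by the Hahn–Banach theorem, a functional with $\|\varphi_k\|=\varphi_k(u_k)=\eta_k$. Then (5.5) holds with $L=\sup_k\eta_k$.

If $d<\infty$, identify $X$ linearly with $\mathbb R^{d-1}\times\mathbb R$. Take $\lambda$, $v_k$ and $e_k$ from Lemma 5.1(b) with $m=d-1$. For a sufficiently small fixed $\mu>0$, set
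$$u_k=\mu(v_k,1),\qquad\varphi_k(v,t)=\frac{\langle e_k,v-tv_k\rangle+\lambda\eta_kt}{\lambda\mu}.$$
The functionals are uniformly bounded, and the other relations in (5.5) follow by substitution.

Now define
$$f_j(x)=\sup_{k\ge j}\frac{\max\{\varphi_k(x),0\}}{h_k},\qquad f=f_0.$$
Each $f_j$ is nonnegative, sublinear and $(L/h_j)$-Lipschitz, and $f_j\le f$. Also, $\inf f=f(0)=0$. At the point $x_j=2^ju_j$, (5.5) gives $f(x_j)=f_j(x_j)\ge1$. Hence for all $y\in X$,
$$f(x_j)-f(y)\le f_j(x_j)-f_j(y)\le\frac L{h_j}\|x_j-y\|.$$
Since $\|x_j\|\le2^j$, we obtain $s_1(2^j)\le L/(2^j\eta_j)$. The assertion holds with $c=1/L$. □

## 6. Proofs of the main results

Theorem 2.2 follows from Theorems 4.1 and 4.2 and the Baire category theorem. Theorem 2.3 consists of Propositions 5.3 and 5.4.

*Proof of Theorem 2.1.* Put $p=d/2$ and $q=d/(d+2)$, with $p=\infty$ and $q=1$ if $d=\infty$. In all cases $1/q=1+1/p$. Let $I_k$ be the set of those $n$ for which $k$ is the least nonnegative integer with $r_n\le2^k$. These sets are finite and partition the positive integers. With $b_k=2^{-k}\#I_k$, we have
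$$a_k=\sum_{i=0}^k2^{i-k}b_i,\tag{6.1}$$
and
$$r_n\le2^k\le2r_n,\qquad n\le2^ka_k\qquad(n\in I_k).\tag{6.2}$$

*Sufficiency in* (b) *and* (c). Fix an admissible pair, $\varepsilon>0$ and $C\ge1$. By Theorem 2.3(a), the monotonicity of $s_\varepsilon$ and a shift of the index, the numbers
$$\theta_k=\frac1{2^ks_\varepsilon(C2^k)}$$
form a sequence in $\ell^p$.

Suppose that $M:=\sup_n n\,s_\varepsilon(Cr_n)$ is finite. If $a_k>0$, the integer $n=2^ka_k$ satisfies $r_n\le2^k$, and therefore
$$a_k/\theta_k=n\,s_\varepsilon(C2^k)\le n\,s_\varepsilon(Cr_n)\le M.$$
Hence $\{a_k\}\in\ell^p$. Thus $\{a_k\}\notin\ell^p$ implies (C2).

Suppose next that $\sum_ns_\varepsilon(Cr_n)<\infty$. Then
$$\sum_k\frac{b_k}{\theta_k}=\sum_k\#I_k\cdot s_\varepsilon(C2^k)\le\sum_ns_\varepsilon(Cr_n)<\infty.$$
So $\{b_k\}$ is the product of a sequence in $\ell^1$ and a sequence in $\ell^p$. By Hölder's inequality it belongs to $\ell^q$, and by (6.1) and (5.2) so does $\{a_k\}$. Thus $\{a_k\}\notin\ell^q$ implies (C3). Both sufficiency statements now follow from Theorem 2.2.

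*The counterexamples.* Let $\{\eta_k\}\in\ell^p$ be nonnegative, with $\eta_k>0$ whenever $I_k\ne\emptyset$. Take $f$ and $c$ from Theorem 2.3(b). The pair $(X,f)$ is admissible, and by (6.2),
$$s_1(2r_n)\le s_1(2^k)\le\frac1{c\,2^k\eta_k}\qquad(n\in I_k).\tag{6.3}$$

For (a), take $\eta_k=2^{-k/2}$. Then $s_1(2r_n)\le c^{-1}r_n^{-1/2}\to0$, so (C1) fails.

If $\{a_k\}\in\ell^p$, take $\eta_k=a_k$. By (6.2) and (6.3), $n\,s_1(2r_n)\le1/c$ for all $n$, so (C2) fails.

If $\{a_k\}\in\ell^q$, take $\eta_k=a_k^{1-q}$ when $d<\infty$, and $\eta_k=1$ when $d=\infty$. This sequence lies in $\ell^p$, because $(1-q)p=q$ for finite $d$. By (6.3),
$$\sum_ns_1(2r_n)\le\frac1c\sum_{k:\,I_k\ne\emptyset}\frac{a_k}{\eta_k}\le\frac1c\sum_ka_k^q<\infty,$$
so (C3) fails.

In each case Theorem 2.2 provides nonempty open subsets of $\mathfrak M(r)$ and of $\mathfrak M_c(r)$ on which the property in question fails. □

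*Proof of Corollary 2.4.* If (i) holds, then (C1) holds for every growth sequence. The open sets $\mathcal N_\varepsilon$ from the proof of Theorem 4.1 then meet every $\mathfrak M(r)$ in a dense subset. Since the spaces $\mathfrak M(r)$ cover $\mathfrak M$, the sets $\mathcal N_\varepsilon$ are dense in $\mathfrak M$, and (ii) follows.

Baire's theorem and Lemma 3.2 show that (ii) implies (iii).

If (i) fails, there are $\varepsilon>0$ and a growth sequence $r$ with $s_\varepsilon(r_n)\le2^{-n}$ for all $n$. Then (C3) fails, and by Theorem 4.2 so does (iii). The same arguments apply to $\mathfrak M_c$.

Finally, let $X=\mathbb R$ and $\varepsilon>0$. Choose $x_*\in K$ with $f(x_*)<\inf f+\varepsilon$. On each side of $x_*$ that meets the closed set $\{x\in K:f(x)\ge\inf f+\varepsilon\}$, let $y$ be the point of this set nearest to $x_*$. By convexity, all points of the set on that side have slope at least $(f(y)-f(x_*))/|y-x_*|>0$. Hence (i) holds. □
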